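\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}

\title{Pipelined Flip-Flop Factorization and the Number of Passes\\ Needed for Low-Rank Matrix Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a randomized factorization that reads the rows of an $m\times n$ matrix $A$ once, in any fixed order, and finds a rank-$k$ projection whose spectral norm error is within a logarithmic factor of optimal, up to a small additive term. If $A$ is scaled so that $\|A\|_2\le1$, the error is $O(\log(mn/\delta))\,\sigma_{k+1}(A)+\varepsilon$ with probability $1-\delta$. The storage is $nk$ and the operation count is $mnk$, both multiplied by $O(\log^2(1/\varepsilon)\log^3(mn/\delta))$. No gap or decay of the singular values is assumed. The corresponding error factors of Flip-Flop SRQR, and of subspace iteration with a fixed number of passes, are powers of the dimension.

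We also prove that the factor cannot be a constant. Any randomized algorithm that makes $p$ passes over the rows of $n\times n$ matrices with $S\ge n$ bits of memory, and attains a factor $\alpha\ge 1$ for some rank $k\le n/2$, must have $p\,\alpha^2\log(2\alpha)=\Omega(\log(n^2/S))$. With $n^{2-\Omega(1)}$ bits, one pass therefore loses a factor $\Omega(\sqrt{\log n/\log\log n})$, and a constant factor requires the $\Omega(\log n)$ passes that subspace iteration uses.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and let $A_k$ be its rank-$k$ truncated singular value decomposition (SVD). By the Eckart--Young--Mirsky theorem, no matrix of rank $k$ is closer to $A$ than $\|A-A_k\|_2=\sigma_{k+1}(A)$. An approximate SVD algorithm computes a column orthonormal $V\in\R^{n\times k}$ with
\begin{equation}\label{eq:goal}
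\|A-AVV^T\|_2\le\alpha\,\sigma_{k+1}(A).
\end{equation}
For a large matrix, the basic question is how small the factor $\alpha$ can be when $A$ is read only a few times and little more than $V$ can be stored.

Stewart's QLP factorization \cite{stewart} follows a pivoted QR factorization with an LQ factorization. Feng, Xiao and Gu \cite{fxg} developed a truncated version, Flip-Flop SRQR, as a cheaper substitute for randomized subspace iteration. For a working rank $l\ge k$ they proved the error bound
\begin{equation}\label{eq:fxg}
\sigma_{k+1}(A)\sqrt[4]{1+2\tau^4\left(\sigma_{l+1}(A)/\sigma_{k+1}(A)\right)^4},\qquad \tau=O(\sqrt{ln}).
\end{equation}
This is close to optimal only when the singular values drop by a dimension dependent factor. Such factors are typical of pivoting strategies \cite{ge,dgty}.

Other fast methods have the same limitation. Randomized subspace iteration and block Krylov methods give $\alpha=n^{O(1/p)}$ with $p$ passes, and a constant with $O(\log n)$ passes \cite{hmt,gu,mm}. The spectral error bounds of one-pass sketches \cite{tyuc} and of Frequent Directions \cite{fd} involve $\|A-A_k\|_F/\sqrt k$, which can be of order $\sqrt{n/k}\,\sigma_{k+1}(A)$. See \cite{cy} for recent refinements of one-pass sketching.

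The closest earlier result is due to Price and Xun \cite{px}. They showed that a variant of Oja's method finds the leading right singular vector in one pass, in any row order, once $\sigma_1^2/\sigma_2^2$ exceeds a multiple of $\log m\log n$. This essentially gives \eqref{eq:goal} with a logarithmic factor for $k=1$. They also showed that vanishing error at a constant ratio is impossible in one pass with subquadratic memory. Kacham and Woodruff \cite{kw24} treat the leading vector when the rows come in random order. Logarithmic or nearly logarithmic lower bounds on the number of rounds are known for algorithms that see $A$ only through matrix-vector products \cite{ser,bn} or linear measurements \cite{kw23}. Those bounds do not apply to algorithms that inspect the rows, such as pivoted QR or Oja's method.

This paper has two main results. To our knowledge, the first is new for general $k$, and the second is new even for $k=1$.
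\begin{enumerate}
\item \emph{One pass gives a logarithmic factor at every rank} (Theorem \ref{thm:upper}). Suppose that $\|A\|_2\le1$ and that the row order is fixed in advance. With storage $nl$ times a polylogarithmic factor, and with probability $1-\delta$, we obtain
\[
\|A-AVV^T\|_2^2\le\sigma_{k+1}^2(A)+\max\{\tau\sigma_{l+1}(A),\varepsilon\}^2,\qquad\tau=O(\log(mn/\delta)).
\]
A second pass removes both the normalization and the term $\varepsilon$.
\item \emph{A constant factor needs logarithmically many passes} (Theorem \ref{thm:lower}). This holds for $k\le n/2$ and for every algorithm that reads an $n\times n$ matrix by rows with $n^{2-\Omega(1)}$ bits of memory, whatever it computes in between. Subspace iteration thus uses the optimal number of passes, up to a constant.
\end{enumerate}
The algorithm runs $O(\log(mn/\delta))$ damped flip-flop steps at the same time. Each step consumes the output of the previous one as soon as a row produces it. Together the steps change the matrix only slightly, while making its trailing singular values exponentially small.

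Section \ref{sec:prelim} collects the background. Section \ref{sec:alg} gives the algorithm, its cost and its error bounds. Section \ref{sec:lower} proves the lower bound, and the appendix treats storage in finite precision.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Row Streams and the Flip-Flop Step}
A pass presents the rows $a_1^T,\dots,a_m^T$ of $A$ in order. The matrix and the order are arbitrary, but do not depend on the random choices of the algorithm. We write $X_{[t]}$ for the first $t$ rows of $X$, and $\|\cdot\|_*$ for the nuclear norm. Section \ref{sec:alg} uses exact arithmetic and charges a dense SVD its usual cubic cost.

Suppose that the rows of a thin matrix $G$ are generated along with those of $A$, and let $Q$ be an orthonormal basis of its range. The products $G^TG$ and $G^TA$ can be accumulated row by row. From them one computes $B=Q^TA$ without storing $G$ or $Q$, and
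\begin{equation}\label{eq:pyth}
A^TA-B^TB=A^T(I-QQ^T)A .
\end{equation}
Flip-Flop SRQR takes for $G$ a set of pivot columns of $A$. We will construct a better $G$.

\subsection{Singular Value Inequalities}
We use the inequalities of Weyl and Horn \cite[Section 3.3]{hj}:
\[
\sigma_{i+j+1}(X+Y)\le\sigma_{i+1}(X)+\sigma_{j+1}(Y),\qquad
\prod_{i\le j}\sigma_i(XY)\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y).
\]
For $X\in\R^{m\times m}$, let $\T(X)$ be its strictly lower triangular part plus half its diagonal. Clearly $\|\T(X)\|_F\le\|X\|_F$. The next estimate is classical \cite{kp}.

\begin{lemma}\label{lem:tri}
With $h=1+\lceil\log_2m\rceil$, we have $\|\T(X)\|_2\le h\|X\|_2$ and $\|\T(X)\|_*\le h\|X\|_*$.
\end{lemma}
\begin{proof}
For a dyadic interval $J$ of indices, let $P_J^-$ and $P_J^+$ be the coordinate projectors onto its first and second halves. The strictly lower part of $X$ is the sum of $h-1$ matrices $\sum_JP_J^+XP_J^-$, one for each length of $J$. Each is the average of $(\sum_Je_JP_J^+)X(\sum_Je_JP_J^-)$ over independent signs $e_J$, so its norm is at most that of $X$. The diagonal is treated in the same way.
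\end{proof}

\subsection{Probability Estimates}
``Gaussian'' means that the entries are independent standard normal variables. We need four standard facts.
\begin{itemize}
\item[(P1)] A Gaussian $d\times n$ matrix with $d\le n$ has norm above $3\sqrt n$ with probability at most $e^{-n/2}$. A Gaussian vector in $\R^n$ has norm above $2\sqrt n$ with probability at most $e^{-n/2}$ \cite{ds}.
\item[(P2)] A Gaussian $w\times w$ matrix $X$ satisfies $\Prob(\|X^{-1}\|_2\ge y\sqrt w)\le2.35/y$ \cite{sst}.
\item[(P3)] $\Prob(\chi^2_N\le N/2)\le e^{-N/16}$ \cite{lm}.
\item[(P4)] If a subset of the unit sphere of $\R^d$ has normalized measure at least $1/2$, the points at distance more than $\eta$ from it have measure at most $2e^{-d\eta^2/4}$ \cite[Chapter 14]{mat}.
\end{itemize}

\section{Pipelined Flip-Flop Factorization}\label{sec:alg}

\subsection{The Algorithm}
Assume that $\|A\|_2\le1$. Given a working rank $l\ge1$ and $0<\varepsilon,\delta\le1/2$, set
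\begin{gather*}
L=\lceil\log_2(1/\varepsilon)\rceil,\qquad D=l(L+2),\qquad q=\lceil\log_2(2^{14}mn^6/\delta^3)\rceil,\\
\tau=\sqrt{512qh},\qquad\rho=25\tau^2D,\qquad w=4\rho,\qquad b=D+w,
\end{gather*}
with $h$ as in Lemma \ref{lem:tri}. We have not optimized the constants. If $Lb>\min(m,n)$, we maintain the triangular factor of a QR factorization of $A$ and return it as $B$. This is exact and within the stated costs. From now on, $Lb\le\min(m,n)$.

Algorithm \ref{alg} has $L$ levels. Level $i$ has a scale $\beta_i=2^{-i}$ and a damping parameter $s_i=\beta_i^2/(64q)$. It removes from each row the directions in a growing basis $U_i$, and sends a random sketch of the remainder through $q$ flip-flop steps. It uses the result to choose pivot directions for $U_{i+1}$, so that the next level works at half the scale. A growing basis with a spectral bound on the remainder also appears in the online PCA of Karnin and Liberty \cite{kl}.

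\begin{algorithm}[ht]
\caption{Pipelined Flip-Flop Factorization}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} The rows of $A$, with $\|A\|_2\le1$. Ranks $k\le l$. Tolerances $\varepsilon,\delta$.
\State \textbf{Outputs:} A matrix $B$ and its $k$ leading right singular vectors $V$.
\State \textbf{Algorithm:}
\State For $0\le i<L$, draw an independent Gaussian $\Omega_i\in\R^{n\times w}$ and let $U_i$ be empty.
\State Set $Y_{ij}=0\in\R^{n\times w}$ for $0\le i<L$ and $1\le j\le q$.
\For{each panel of $b$ consecutive rows (the last may be shorter)}
 \For{$i=0:L-1$}
  \For{each row $a^T$ of the panel}
   \State $r=a-U_iU_i^Ta$, \quad $f=\Omega_i^Tr$.
   \For{$j=1:q$}
    \State $z=(f-Y_{ij}^Tr)/(s_i+\|r\|_2^2/2)$. \Comment{flip}
    \State $Y_{ij}\leftarrow Y_{ij}+rz^T$, \quad $f\leftarrow f-s_iz$. \Comment{flop}
   \EndFor
   \State The next row of $G_i$ is $(a^TU_i,\ f^T)$, with $a^TU_i$ padded by zeros to length $D$.
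  \EndFor
  \State Update $G_i^TG_i$ and $G_i^TA$. Let $t$ be the number of rows read so far.
  \If{$i<L-1$}
   \State Form $Q^TA_{[t]}(I-U_{i+1}U_{i+1}^T)$, with $Q$ an orthonormal basis for $(G_i)_{[t]}$.
   \State Find its right singular vectors with singular values above $\beta_i/4$.
   \State Append them to $U_{i+1}$, without exceeding $D$ columns. \Comment{pivots}
  \EndIf
 \EndFor
 \State Update $G^TG$ for $G=(G_0,\dots,G_{L-1})$. Discard the panel and its rows of $G$.
\EndFor
\State Form $B=Q^TA$, with $Q$ an orthonormal basis for $G$, and compute $V$ from its SVD.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}\label{sec:cost}
The costs are as follows.
\begin{enumerate}
\item The matrices $Y_{ij}$ occupy $Lqwn$ numbers. All other stored matrices occupy $O(Lbn)$.
\item The projections and flip-flop steps cost $O(Lqwn)$ operations per row.
\item The updates of $G^TA$ and $G^TG$ cost $O(Lbn)$ per row, since $Lb\le n$.
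\item The pivots cost $O(Lb^2n)$ per panel, and the last step costs $O(L^2b^2n)$ once.
\end{enumerate}
Since $w=O(lLqh)$ and $Lb\le m$, the storage is
\begin{equation}\label{eq:cost}
O\!\left(nl\,\log^2(1/\varepsilon)\,\log^3(mn/\delta)\right)
\end{equation}
numbers, and the operation count is $m$ times this quantity.

\subsection{Quality Analysis}
Fix a level $i$ and drop its index from $\beta$, $s$ and $\Omega$. Write $\sigma=\sigma_{l+1}(A)$. Let $\Pi_t$ be the value of $I-U_iU_i^T$ when this level processes row $t$, and let $R\in\R^{m\times n}$ have rows $r_t^T=a_t^T\Pi_t$. We call the level \emph{valid} if
\begin{equation}\label{eq:valid}
\|A_{[t]}\Pi_t\|_2\le\beta\qquad(1\le t\le m).
\end{equation}
Level $0$ is valid. Define the lower triangular matrices
\[
N=\T(RR^T),\qquad C=N(N+sI)^{-1}=I-s(N+sI)^{-1}.
\]
A flip-flop step solves a system with the matrix $N+sI$ by forward substitution, and subtracts $s$ times the solution from its input. It therefore multiplies its input by $C$. Hence
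\begin{equation}\label{eq:G}
G_i=(K,\ C^qR\Omega),\qquad A=KU^T+R,
\end{equation}
where $K$ denotes the first $D$ columns of $G_i$, and $U$ is the final $U_i$ padded with zero columns.

We first show that $C^q$ nearly preserves $R$. A single step is a least mean squares filter, and the energy identity below is of the kind that underlies its $H^\infty$ optimality \cite{hsk}.

\begin{lemma}\label{lem:energy}
We have $\|C\|_2\le1$, $\|(N+sI)^{-1}\|_2\le1/s$ and $\|R-C^qR\|_2\le\sqrt{qs}=\beta/8$.
\end{lemma}
\begin{proof}
Given $y\in\R^m$, let $z=(N^T+sI)^{-1}y$. Since $N+N^T=RR^T$ and $N^Tz=C^Ty$,
\[
\|y\|_2^2=\|C^Ty\|_2^2+s\|R^Tz\|_2^2+s^2\|z\|_2^2 .
\]
This gives the first two claims. As $sz=y-C^Ty$, it also gives
\[
\|R^T(y-C^Ty)\|_2^2\le s\left(\|y\|_2^2-\|C^Ty\|_2^2\right).
\]
Apply this to $y_j=(C^T)^jy$ for $0\le j<q$. By Cauchy--Schwarz and telescoping,
\[
\|R^T(y_0-y_q)\|_2^2\le q\sum_{j<q}\|R^T(y_j-y_{j+1})\|_2^2\le qs\|y\|_2^2.\qedhere
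\]
\end{proof}

Next we show that $C^q$ is exponentially close to a matrix of low rank.

\begin{lemma}\label{lem:rank}
If the level is valid and $\beta\ge\tau\sigma$, then $\sigma_w(C^q)\le2^{-q/2}$.
\end{lemma}
\begin{proof}
Let $x_t^T$ and $z_t^T$ be the rows of $A_l$ and of $Z=A-A_l$. Then $\|Z\|_2=\sigma$ and $R=Z+M$, where row $t$ of $M$ is the transpose of $\Pi_tx_t-(I-\Pi_t)z_t$. We claim that
\begin{equation}\label{eq:M}
\|M\|_F\le5\beta\sqrt D .
\end{equation}
We use the log-determinant argument familiar from online row sampling \cite{cmp}. Put $S_t=4\beta^2I+\sum_{j\le t}x_jx_j^T$. By \eqref{eq:valid}, $\|(A_l)_{[t]}\Pi_t\|_2\le\beta+\sigma\le2\beta$, so $\|S_t^{1/2}\Pi_t\|_2^2\le8\beta^2$. Therefore
\[
\|\Pi_tx_t\|_2^2\le8\beta^2x_t^TS_t^{-1}x_t
=8\beta^2\left(1-\frac{\det S_{t-1}}{\det S_t}\right)
\le8\beta^2\ln\frac{\det S_t}{\det S_{t-1}} .
\]
The matrix $A_l$ has rank at most $l$ and norm at most $1$, and $\beta\ge2^{1-L}$. Summing over $t$ gives
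\[
\sum_t\|\Pi_tx_t\|_2^2\le8\beta^2l\ln\left(1+\frac1{4\beta^2}\right)\le12\beta^2D .
\]
Since the basis only grows, $\sum_t\|(I-\Pi_t)z_t\|_2^2\le\|ZU\|_F^2\le\sigma^2D$. These two bounds prove \eqref{eq:M}.

Now write $N=\T(ZZ^T)+\T(ZM^T+MZ^T)+\T(MM^T)$. We bound the three terms in the spectral, Frobenius and nuclear norms, respectively. Lemma \ref{lem:tri} and Weyl's inequality give
\[
\sigma_{2\rho+1}(N)\le h\sigma^2+\frac{2\sigma\|M\|_F}{\sqrt\rho}+\frac{h\|M\|_F^2}{\rho}.
\]
Both $\sigma^2$ and $\|M\|_F^2/\rho$ are at most $\beta^2/\tau^2=s/(8h)$, so the right side is at most $s/2$. By Lemma \ref{lem:energy}, $\sigma_{2\rho+1}(C)\le1/2$ and $\sigma_1(C)\le1$. Horn's inequality then yields
\[
\sigma_{4\rho}(C^q)^{4\rho}\le\prod_{j\le4\rho}\sigma_j(C)^q\le2^{-2\rho q}.\qedhere
\]
\end{proof}

The pivots are counted by comparing volumes, in the spirit of \cite{ge}.

\begin{lemma}\label{lem:pivots}
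If $\beta\ge\tau\sigma$, the limit of $D$ columns never causes a pivot for $U_{i+1}$ to be rejected.
\end{lemma}
\begin{proof}
Let $\theta=\beta/4$, so that $\sigma\le\theta/2$ and $\theta\ge2^{-L-1}$. Suppose that $d=D+1$ pivots are requested. For the $j$th, multiply the corresponding left singular vector by $Q$ and pad it with zeros to a unit vector $c_j\in\R^m$. Then $A^Tc_j$ lies in the span of the first $j$ pivots, and its component along the $j$th exceeds $\theta$. The pivots are orthonormal, so the inequalities of Horn and Hadamard give
\[
\theta^d<\prod_{j\le d}\sigma_j\!\left(A^T(c_1,\dots,c_d)\right)\le\prod_{j\le d}\sigma_j(A)\le(\theta/2)^{d-l}.
\]
Hence $d<l+l\log_2(1/\theta)\le D$, a contradiction.
\end{proof}

We can now bound the errors in the singular values and in the low-rank approximation.

\begin{theorem}\label{thm:upper}
Let $A\in\R^{m\times n}$ be fixed with $\|A\|_2\le1$, and let $1\le k\le l$ and $0<\varepsilon,\delta\le1/2$. Algorithm \ref{alg} reads the rows of $A$ once, at the costs given in Section \ref{sec:cost}. Put
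\[
\Delta=\max\{\tau\sigma_{l+1}(A),\ \varepsilon\},\qquad\tau=O(\log(mn/\delta)).
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:cov}
0\preceq A^TA-B^TB\preceq\Delta^2I .
\end{equation}
On this event, $\sigma_j^2(A)-\Delta^2\le\sigma_j^2(B)\le\sigma_j^2(A)$ for every $j$, and
\begin{equation}\label{eq:res}
\|A-AVV^T\|_2^2\le\sigma_{k+1}^2(A)+\Delta^2 .
\end{equation}
\end{theorem}

\begin{proof}
Consider a valid level with $\beta\ge\tau\sigma$. The matrices $R$ and $C$ depend only on $A$ and on the Gaussian matrices of earlier levels. Conditionally on those, $F=C^qR$ is fixed and $\Omega$ is Gaussian.

Let $V_1$ hold the $w$ leading right singular vectors of $F$, and put $W=(V_1^T\Omega)^{-1}V_1^T$, as in the analysis of randomized range finders \cite{hmt}. Let $y=4n/\delta$. By (P2) and Markov's inequality, with probability at least $1-3.35/y\ge1-\delta/n$,
\begin{equation}\label{eq:W}
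\|W\|_2\le y\sqrt n,\qquad\|\Omega\|_F\le n\sqrt y .
\end{equation}
Validity gives $\|r_t\|_2\le\beta$, so $\|R\|_2\le\beta\sqrt m$. Since $V_1^T(I-\Omega W)=0$, Lemma \ref{lem:rank} and the choice of $q$ give
\[
\|F-F\Omega W\|_2\le\sigma_{w+1}(F)\,\|I-\Omega W\|_2\le2^{-q/2}\beta\sqrt m\cdot2(yn)^{3/2}\le\beta/8 .
\]
Together with Lemma \ref{lem:energy} and \eqref{eq:G}, this yields
\begin{equation}\label{eq:range}
\|A-G_iW'\|_2\le\beta/4,\qquad W'=\begin{pmatrix}U^T\\W\end{pmatrix}.
\end{equation}

Suppose that $i<L-1$ and that a panel ends at row $t$. Let $Q$ be the basis used to choose pivots at that time, and let $\Pi'=I-U_{i+1}U_{i+1}^T$ after they are appended. Restricting \eqref{eq:range} to its first $t$ rows shows that $\|(I-QQ^T)A_{[t]}\|_2\le\beta/4$. Lemma \ref{lem:pivots} shows that $\|Q^TA_{[t]}\Pi'\|_2\le\beta/4$. Hence $\|A_{[t]}\Pi'\|_2\le\beta/2$. Level $i+1$ uses $\Pi'$ for every row of this panel, so that level is valid.

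By induction, and because $L\le n$, with probability at least $1-\delta$ the bound \eqref{eq:range} holds for every $i<L$ with $\beta_i\ge\tau\sigma$. Now let $Q$ be the basis for $G$ in the last step, and let $e=\|(I-QQ^T)A\|_2$. If there is no such $i$, then $e\le1<\tau\sigma$. Otherwise $e\le\beta_i/4$ for the largest such $i$. This is at most $\varepsilon$ if $i=L-1$, and less than $\tau\sigma$ if $i<L-1$. Thus $e\le\Delta$, and \eqref{eq:cov} follows from \eqref{eq:pyth}.

The singular value bounds follow from \eqref{eq:cov} by the minimax principle. Finally, a unit vector $v$ orthogonal to $V$ satisfies $\|Av\|_2^2\le\sigma_{k+1}^2(B)+\Delta^2$, which proves \eqref{eq:res}.
\end{proof}

Apart from the term $\varepsilon$, the bound \eqref{eq:res} is close to optimal once $\sigma_{l+1}(A)$ is logarithmically smaller than $\sigma_{k+1}(A)$, whereas \eqref{eq:fxg} needs a ratio of order $\sqrt{ln}$. The algorithm needs no estimate of $\sigma_{l+1}(A)$. If the rows of $G$ are kept, at the cost of $mLb$ more numbers, the same pass yields the explicit rank-$k$ approximation $QB_k$. It obeys the same bound, since $\|A-QB_k\|_2^2\le e^2+\sigma_{k+1}^2(B)$.

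With one more pass, the bound becomes purely relative.

\begin{corollary}\label{cor:two}
For any fixed $A\in\R^{m\times n}$ and $k\le l$, two passes give \eqref{eq:cov} and \eqref{eq:res} with $\Delta=\tau\sigma_{l+1}(A)$, with probability at least $1-\delta$. The storage is $O(nl\log^5(mn/\delta))$, and the operation count is $m$ times that.
\end{corollary}
\begin{proof}
In the first pass, Frequent Directions \cite{fd} uses $O(nl)$ storage and $O(mnl)$ operations to compute $B_0$ with
\[
0\preceq A^TA-B_0^TB_0\preceq l^{-1}\|A-A_l\|_F^2\,I .
\]
Let $V_0$ hold the $l$ leading right singular vectors of $B_0$. Put $A'=A(I-V_0V_0^T)$ and $\Gamma^2=\|A\|_F^2-\|B_0V_0\|_F^2$. Then
\[
\|A'\|_F^2\le\Gamma^2\le2\|A-A_l\|_F^2\le2n\sigma_{l+1}^2(A).
\]
If $\Gamma=0$, return $B_0$. Otherwise apply Algorithm \ref{alg} to $A'/\Gamma$ with $\varepsilon=1/(2n)$. Append the columns $AV_0$ to $G$, and also accumulate $G^TA$ to form $B=Q^TA$. Then $(I-QQ^T)A=(I-QQ^T)A'$, whose norm is at most $\max\{\tau\sigma_{l+1}(A'),\varepsilon\Gamma\}\le\tau\sigma_{l+1}(A)$.
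\end{proof}

\section{A Lower Bound on the Number of Passes}\label{sec:lower}

In this section an algorithm may use unlimited computation and a free random string. We require only that its state between consecutive rows is one of $2^S$ values, and that it computes its output from its final state.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le k\le n/2$, $\alpha\ge1$ and $S\ge n$. Suppose that an algorithm makes $p\ge1$ passes over the rows with $S$ bits of memory. Suppose that for every $A\in\R^{n\times n}$ with $\|A\|_2\le1$, it returns a column orthonormal $V\in\R^{n\times k}$ such that
\begin{equation}\label{eq:succ}
\|A-AVV^T\|_2\le\alpha\,\sigma_{k+1}(A)+1/20
\end{equation}
with probability at least $2/3$. Then
\[
p\,\alpha^2\log(2\alpha)\ge c\log(n^2/S).
\]
\end{theorem}

We plant a common direction in $t$ blocks of rows, and show that the information about it grows by a factor of at most $O(t^2)$ each time a block is read. Truncated likelihood ratios were used for a similar purpose in the matrix-vector model \cite{ser}. Lemma \ref{lem:block} lets us treat arbitrary messages in place of products.

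\subsection{The Test Matrices}
Let $t=\lceil576\alpha^2\rceil$ and $T=pt$. It suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
n^2/S\ge(24t)^{3T}.
\end{equation}
Under this assumption $n\ge(24t)^{3T}$, and $d=\lfloor n/t\rfloor\ge n/(2t)$.

Let $x\in\R^n$ and $Z_1,\dots,Z_t\in\R^{d\times n}$ be Gaussian, and let $u_1,\dots,u_t$ be uniform unit vectors in $\R^d$, all independent. Define
\[
y_j=\frac{x+Z_j^Tu_j}{\sqrt2},\qquad g_j=\frac{x-Z_j^Tu_j}{\sqrt2},\qquad H_j=u_jy_j^T+(I-u_ju_j^T)Z_j .
\]
The blocks $H_j$ are independent given $x$. For each $j$, the three objects $H_j$, $u_j$ and $g_j$ are independent, $H_j$ and $g_j$ are Gaussian, and
\begin{equation}\label{eq:x}
x=(H_j^Tu_j+g_j)/\sqrt2 .
\end{equation}

Stack the $H_j$ to form $H$, the $Z_j$ to form $Z$, and the $u_j/\sqrt t$ to form a unit vector $u$. Then $H=\sqrt{t/2}\,ux^T+JZ$ for a block diagonal $J$ with $\|J\|_2\le1$. The input $A$ is $H/(2\sqrt{tn})$, with zero rows added to the last block to make it square.

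Let $\mathcal B$ be the event that $\|x\|_2\le2\sqrt n$, $\|Z\|_2\le3\sqrt n$, and $\|H_j\|_2\le3\sqrt n$ for all $j$. By (P1), $\Prob(\mathcal B)\ge9/10$. On $\mathcal B$ we have $\|A\|_2\le1$ and $\sigma_{k+1}(H)\le3\sqrt n$. There, \eqref{eq:succ} implies
\[
\sqrt{t/2}\,\|(I-VV^T)x\|_2\le(3\alpha+3)\sqrt n+\sqrt{tn}/10\le0.35\sqrt{tn}.
\]
Thus $x$ belongs to
\[
E_V=\{v\in\R^n:\|(I-VV^T)v\|_2\le\sqrt n/2\}.
\]
Let $\gamma$ be the standard Gaussian measure on $\R^n$. By (P3), $\gamma(E_V)\le e^{-n/32}$ for each fixed $V$. By fixing the random string, we may assume that the algorithm is deterministic and that
\begin{equation}\label{eq:hit}
\Prob(\mathcal B,\ x\in E_V)\ge3/5 .
\end{equation}

\subsection{Reading One Block}
A short description of one block does not identify a small set that is likely to contain $x$.

\begin{lemma}\label{lem:block}
Let $X\in\R^{d\times n}$ and $g\in\R^n$ be Gaussian, and let $u\in\R^d$ be a uniform unit vector, all independent. Put $x=(X^Tu+g)/\sqrt2$. Let $K\ge32TS/d$, and let $\{E_\pi\}$ be a family of at most $2^{TS}$ sets with $\gamma(E_\pi)\le e^{-K}$. If $\pi$ is a random index such that $(X,\pi)$ is independent of $(u,g)$, then
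\[
\Prob\left(\|X\|_2\le3\sqrt n,\ x\in E_\pi\right)\le4e^{-K/(288t)} .
\]
\end{lemma}
\begin{proof}
Fix one set $E$ of the family. Let $f(y)=\Prob((y+g)/\sqrt2\in E)$ and $E'=\{y:f(y)>e^{-K/2}\}$. Since $\int f\,d\gamma=\gamma(E)$, we have $\gamma(E')\le e^{-K/2}$. Call $X$ \emph{bad} for $E$ if $\Prob_u(X^Tu\in E')>1/2$.

If $X$ is bad, then with probability at least $1/3$ the map $X^T$ sends at least $d/4$ vectors of a uniformly random orthonormal basis into $E'$. For a fixed basis and random $X$, the images are independent Gaussian vectors. Hence
\[
\Prob(X\text{ is bad for }E)\le3\cdot2^de^{-dK/8}.
\]
Since $d+2\le TS\le dK/32$, the probability that $X$ is bad for some set of the family is at most $e^{-dK/16}$.

Now suppose that $X$ is not bad for $E$ and that $\|X\|_2\le3\sqrt n$. Apply (P4) with $\eta^2=K/(36n)$. Except with probability $2e^{-K/(288t)}$, the vector $u$ is within distance $\eta$ of some $u'$ with $X^Tu'\notin E'$. Then $y=X^Tu$ and $y'=X^Tu'$ satisfy $\|y-y'\|_2^2\le K/4$. Shifting $g$ by $y-y'$ and applying Cauchy--Schwarz gives
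\[
f(y)\le f(y')^{1/2}\,e^{\|y-y'\|_2^2/2}\le e^{-K/8}.
\]
Conditioning on $(X,\pi)$, we conclude that the probability in the lemma is at most $e^{-dK/16}+2e^{-K/(288t)}+e^{-K/8}$.
\end{proof}

\subsection{Reading All Blocks}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
The algorithm reads a block $T$ times in total. Let $\pi_i$ list its states at the ends of the first $i$ readings. Each state is determined by the previous state and one block. For a possible list $\pi$, the event $\pi_i=\pi$ therefore has the form
\[
\{H_j\in\mathcal A_{\pi,j}\ \text{ for all }j\}.
\]
Ignoring lists of probability zero, define
\[
\lambda_{\pi,j}(x)=\frac{\Prob(H_j\in\mathcal A_{\pi,j}\mid x)}{\Prob(H_j\in\mathcal A_{\pi,j})},\qquad\text{so that}\quad\int\lambda_{\pi,j}\,d\gamma=1 .
\]
Let $\mathbb E_j$ denote expectation when $(x,H_j)$ keeps its joint law and the other blocks are replaced by independent Gaussian matrices. The blocks are independent given $x$. Summing over $\pi$ thus shows that every event $\mathcal E$ determined by $(x,H_j,\pi_i)$ satisfies
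\begin{equation}\label{eq:change}
\Prob(\mathcal E)=\mathbb E_j\Big[\mathbf 1_{\mathcal E}\prod_{j'\ne j}\lambda_{\pi_i,j'}(x)\Big].
\end{equation}
Under $\mathbb E_j$, Lemma \ref{lem:block} applies with $X=H_j$ and the index $\pi_i$, by \eqref{eq:x}.

Put $K_i=(576t^2)^i\cdot32TS/d$. Let $\mathcal G_i$ be the event that $\lambda_{\pi_i,j}(x)\le e^{K_i}$ for all $j$. The event $\mathcal G_0$ always holds.

Suppose that the $i$th reading is of block $j$. Only the $j$th ratio changes during this reading. If $\mathcal G_{i-1}$ holds and $\mathcal G_i$ fails, the product in \eqref{eq:change} is therefore at most $e^{tK_{i-1}}$, and $x$ lies in the set $\{\lambda_{\pi_i,j}>e^{K_i}\}$. By Markov's inequality, this set has Gaussian measure at most $e^{-K_i}$. Lemma \ref{lem:block} and \eqref{eq:change} give
\[
\Prob\left(\mathcal B\cap(\mathcal G_{i-1}\setminus\mathcal G_i)\right)\le e^{tK_{i-1}}\cdot4e^{-K_i/(288t)}=4e^{-tK_{i-1}} .
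\]

By \eqref{eq:assume}, $K_{T+1}\le64tT(24t)^{2T+2}S/n\le n/32$. The output $V$ is determined by $\pi_T$, and $\gamma(E_V)\le e^{-K_{T+1}}$. The same argument with $j=1$ shows that
\[
\Prob(\mathcal B\cap\mathcal G_T,\ x\in E_V)\le4e^{-tK_T}.
\]
Adding these bounds and using $K_0\ge32$, we obtain $\Prob(\mathcal B,\ x\in E_V)\le8e^{-tK_0}<3/5$. This contradicts \eqref{eq:hit}.
\end{proof}

Suppose that $n\le S\le n^{2-\kappa}$ for a fixed $\kappa>0$. A constant factor $\alpha$ then needs $\Omega(\log n)$ passes, and a single pass needs $\alpha=\Omega(\sqrt{\log n/\log\log n})$. Both conclusions apply to any pivoting or flip-flop scheme that reads the matrix by rows within this memory.

\section{Conclusions}
Running damped flip-flop steps in a pipeline reduces the spectral error factor from a power of the dimension to a logarithm, with no assumption on the singular values. This takes one pass if a bound on $\|A\|_2$ is known and a small additive error is allowed, and two passes otherwise. For $n\times n$ matrices with $\|A\|_2\le1$, fixed $k$, additive error $1/n$, and $n$ times a sufficiently large power of $\log n$ bits of memory, the best one-pass factor lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. Its exact order remains open. The results are theoretical. The constants in Algorithm \ref{alg} are large, and we have not tested it numerically.

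\section{Appendix}
\subsection{Storage in Finite Precision}
Theorem \ref{thm:lower} counts bits, while Theorem \ref{thm:upper} counts real numbers. We show that, in the model of Section \ref{sec:lower}, $O(\log(mn/(\varepsilon\delta)))$ bits per stored number suffice, and that the bound on $\|A-AVV^T\|_2$ increases by at most $\varepsilon$.

Round every stored number to a multiple of $\nu$. Call an error \emph{negligible} if it is at most $\nu$ times a fixed polynomial in $mn/(\varepsilon\delta)$, and take $1/\nu$ to be a sufficiently large power of this quantity. Rounding the rows, and shrinking them slightly to keep $\|A\|_2\le1$, changes $A$ negligibly. We make two changes to the algorithm. First, $U_i$ is defined as the exact Gram--Schmidt basis of the stored pivots. Second, each basis $Q$ for a matrix $G$ is replaced by $G(G^TG+\mu^2I)^{-1/2}$, which has norm at most $1$. Here $\mu$ is inverse polynomial and satisfies $\mu\|W'\|_2\le\beta_{L-1}/16$ whenever \eqref{eq:W} holds.

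\begin{enumerate}
\item All stored numbers are polynomially bounded when the $\Omega_i$ satisfy \eqref{eq:W}. For $Y_{ij}$, this follows from the identity in Lemma \ref{lem:energy}, applied to the leading blocks of $N$ in place of $N^T$. A rounding error in $Y_{ij}$ acts as a negligible change in the later inputs and outputs of that step. Since $\|C\|_2\le1$, the computed $G_i$ satisfies \eqref{eq:range} up to a negligible error.

\item For a unit vector $v$, the new $Q$ satisfies
\[
v^TA^T(I-QQ^T)Av=\min_y\left(\|Av-Gy\|_2^2+\mu^2\|y\|_2^2\right)\le\beta^2/8,
\]
as we see by taking $y=W'v$. The same holds for leading rows, and for the final $G$ after padding $y$ with zeros. Rounding $G^TG$ and $G^TA$ changes $Q^TA$ negligibly. Since $\beta^2/8+\beta^2/16<\beta^2/4$, the next level is still valid, provided that no pivot is rejected. The final bound also persists, because it only needs $\|A^TA-B^TB\|_2\le\beta_i^2/4$.

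\item In Lemma \ref{lem:pivots} we now have $\|c_j\|_2\le1$. The vector $A^Tc_j$ differs negligibly from a vector $v_j$ that lies in the span of the first $j$ stored pivots, at distance at least $0.99\theta$ from the span of the first $j-1$. Let $\widetilde A$ be $A$ stacked on $(\theta/100)I$. Then $v_j=\widetilde A^T\widetilde c_j$, where $\|\widetilde c_j\|_2$ exceeds $1$ at most negligibly. As $\tau>80$, we have $\sigma_{l+1}(\widetilde A)\le\theta/5$. The volume comparison becomes $(0.99\theta)^d\le1.02^l(\theta/4)^{d-l}$. This again forces $d\le D$, so no pivot is rejected.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{bn} A. Bakshi and S. Narayanan, \emph{Krylov methods are (nearly) optimal for low-rank approximation}, FOCS, 2023.
\bibitem{cy} C. Chang and Y. Yang, \emph{Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations}, arXiv:2603.26298, 2026.
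\bibitem{cmp} M. B. Cohen, C. Musco and J. Pachocki, \emph{Online row sampling}, APPROX/RANDOM, 2016.
\bibitem{dgty} A. Damle, S. Glas, A. Townsend and A. Yu, \emph{How to reveal the rank of a matrix?}, arXiv:2405.04330, 2024.
\bibitem{ds} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol. 1, 2001.
\bibitem{fxg} Y. Feng, J. Xiao and M. Gu, \emph{Low-rank matrix approximations with flip-flop spectrum-revealing QR factorization}, arXiv:1803.01982, 2018.
\bibitem{fd} M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, \emph{Frequent Directions: simple and deterministic matrix sketching}, SIAM J. Comput., 45 (2016).
\bibitem{gu} M. Gu, \emph{Subspace iteration randomization and singular value problems}, SIAM J. Sci. Comput., 37 (2015).
\bibitem{ge} M. Gu and S. C. Eisenstat, \emph{Efficient algorithms for computing a strong rank-revealing QR factorization}, SIAM J. Sci. Comput., 17 (1996).
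\bibitem{hmt} N. Halko, P. G. Martinsson and J. A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{hsk} B. Hassibi, A. H. Sayed and T. Kailath, \emph{$H^\infty$ optimality of the LMS algorithm}, IEEE Trans. Signal Process., 44 (1996).
\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.
\bibitem{kw23} P. Kacham and D. P. Woodruff, \emph{Lower bounds on adaptive sensing for matrix recovery}, NeurIPS, 2023.
\bibitem{kw24} P. Kacham and D. P. Woodruff, \emph{Approximating the top eigenvector in random order streams}, NeurIPS, 2024.
\bibitem{kl} Z. Karnin and E. Liberty, \emph{Online PCA with spectral bounds}, COLT, 2015.
\bibitem{kp} S. Kwapie\'n and A. Pe\l czy\'nski, \emph{The main triangle projection in matrix spaces and its applications}, Studia Math., 34 (1970).
\bibitem{lm} B. Laurent and P. Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist., 28 (2000).
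\bibitem{mat} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.
\bibitem{mm} C. Musco and C. Musco, \emph{Randomized block Krylov methods for stronger and faster approximate singular value decomposition}, NIPS, 2015.
\bibitem{px} E. Price and Z. Xun, \emph{Spectral guarantees for adversarial streaming PCA}, FOCS, 2024.
\bibitem{sst} A. Sankar, D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28 (2006).
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018.
\bibitem{stewart} G. W. Stewart, \emph{The QLP approximation to the singular value decomposition}, SIAM J. Sci. Comput., 20 (1999).
\bibitem{tyuc} J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher, \emph{Practical sketching algorithms for low-rank matrix approximation}, SIAM J. Matrix Anal. Appl., 38 (2017).
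\end{thebibliography}
\end{document}
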